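\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
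\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\title{\bf Transformers with an Attention Sink Learn\\ Bayesian Networks from the Sign of the Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small transformer can estimate the conditional probability tables of a Bayesian network in context and generate sequences from them. In the known construction, however, the graph is written into the weights by hand. We prove that next-token training finds it. We consider tasks that share an arbitrary graph and have independently drawn tables, and a single attention head that places a large weight on a sink. At every nonnegative value of the attention gates, the partial derivative of the loss is negative on the edges of the graph and positive on the non-edges. Consequently, for bounded in-degree, stochastic gradient descent recovers a graph on $M$ variables from $O(\log M)$ prompts, which is optimal, in a number of steps independent of $M$. One in-context example per prompt suffices, and hidden confounders produce no false edges. Training the sink as well yields, under Dirichlet priors, the Bayes-optimal sequence generator. With a light sink, gradient flow can fail even on very long contexts. The main tool is a correlation inequality for three samples from a random Bayesian network.
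\end{abstract}

\section{Introduction}
A transformer \citep{vaswani} used as a sequence generator draws on two sources of information. Its weights hold what the training tasks had in common, and its context describes the task at hand. A basic theoretical question is how next-token training arrives at this division of labor.

Bayesian networks give the question a precise form. \citet{cao} considered tasks that share a directed acyclic graph and differ in their conditional probability tables. For every graph they constructed a transformer whose feed-forward layer selects the parents of the next variable, and whose attention layer computes the maximum likelihood estimate (MLE) from the context. Their experiments suggest that training produces such a model, and they left both a proof and the role of multiple heads as open problems. Training guarantees in related models cover graphs with one parent per node \citep{nichani}, $n$-gram chains \citep{chen}, and multi-parent graphs under a specially designed objective \citep{cheng}.

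The difficulty in a general graph is that non-parents are predictive. A common cause of several parents may say more about the next variable than any one parent does, and there may be many such variables. The loss is not convex, and it is unclear why gradient descent should ignore them.

In this work we show that an attention sink removes this difficulty. When the sink holds most of the attention, the loss rewards every additional bit of attention on the examples that share the query's parent values. Comparing examples on a non-parent takes attention away from some of them, while comparing on a parent never does. We prove that this effect decides the sign of the gradient everywhere. Our contributions are as follows.
\begin{itemize}
\item We give a global description of the landscape. For every graph and every context length, the sign pattern of the gradient is the adjacency matrix. The required sink weight does not depend on the number of variables, and one head suffices for any in-degree.
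\item We prove that stochastic gradient descent (SGD) recovers the graph from logarithmically many prompts and learns in-context MLE. A second stage learns the optimal amount of smoothing. Graph recovery extends to hidden variables and, when the priors have equal variance, to an unknown variable order.
\item We show that gradient flow can fail unless the sink weight is at least proportional to the context length, and that a logarithmic number of prompts is necessary for any algorithm.
\end{itemize}

\noindent\textbf{Notations.} Vectors and matrices are set in boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $[n]=\{1,\dots,n\}$. We write $\ind[\cdot]$ for an indicator, $w^+=\max\{w,0\}$, and $\ub=\one/d$ for the uniform distribution on $[d]$.

\section{Related Work}
\noindent\textbf{Transformers on graphical models.}
\citet{rajaraman} and \citet{cao} studied what transformers can represent. \citet{nichani} analyzed two-stage gradient descent on the population loss for long sequences with at most one parent per position. For several parents they gave a multi-head construction and left its training open. \citet{chen} analyzed staged gradient flow on $n$-gram data. \citet{cheng} recovered multi-parent graphs with one head per parent, by maximizing a kernel-guided mutual information in place of the next-token likelihood. In these three training analyses the non-root positions share one transition kernel. Here, as in \citet{cao}, each variable has its own table and each token is a whole sample.

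\noindent\textbf{Attention sinks.}
Sinks were documented in language models by \citet{xiao}, and \citet{ranmilo} proved that some tasks require them. \citet{dangelo} showed that a sink token lets a transformer represent add-$\alpha$ smoothing, a fact that our second stage uses. Our main theorem concerns the effect of the sink on optimization.

\noindent\textbf{Feature selection and causal discovery.}
Our head is a kernel smoother of the type introduced by \citet{aitchison}. The closest precedent for our sign theorem is the self-penalization of kernel feature selection found by \citet{jordan}. They proved positive gradients on noise variables that are independent of the signal variables, or nearly so. Our non-parents may depend strongly on the parents. \citet{guo} showed that two samples per environment can identify a causal graph when its mechanisms vary independently. Our correlation inequality uses a cone of functions closed under products, an idea taken from the Griffiths inequalities \citep{ginibre}.

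\section{Problem Setup}
\subsection{Bayesian Networks with Random Tables}
The variables $X_1,\dots,X_M$ take values in $[d]$, where $M,d\ge2$. Variable $m$ has an unknown parent set $\cP(m)\subseteq[m-1]$ of size at most $D$, where $D\geq 1$. A \emph{task} specifies a row $\btheta_{m,c}$, the law of $X_m$ given parent values $c$, for every $m$ and every $c\in[d]^{\cP(m)}$. All rows are independent, and $\btheta_{m,c}\sim\pi_m$. This is the classical parameter independence model \citep{heckerman}. We make the following assumption throughout.

\begin{assumption}\label{as}
There is $\gamma>0$ such that for every $m$, a row $\btheta\sim\pi_m$ has mean $\ub$ and
\[
\sigma_m^2:=\E\|\btheta-\ub\|^2\ge\gamma,\qquad
\tau_m^2:=1-\E\|\btheta\|^2\ge\gamma,\qquad
\chi_m:=\E\sum_{a=1}^d(\theta_a-1/d)^3\ge0 .
\]
\end{assumption}
Thus the tables vary between tasks and are not deterministic. Note that $\sigma_m^2+\tau_m^2=1-1/d$. The last condition is automatic for $d=2$, so the binary prior in the experiments of \citet{cao} is covered. So is every symmetric Dirichlet prior.

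A \emph{prompt} is obtained by drawing a task and then $N+1$ independent sequences from it. The sequences $(X_{1i},\dots,X_{Mi})$, $i\in[N]$, form the context, and $(X_{1q},\dots,X_{Mq})$ is the query. Any $N\ge1$ is allowed. The one-hot vector of $X_{ji}$ is denoted by $\xb_{ji}$.

\subsection{The Transformer and Its Training}
Our model is a trainable version of the construction of \citet{cao}. To predict $X_{mq}$, each sequence is encoded as a token $(\xb_1,\dots,\xb_M,\mathbf p,s)$. Here $\mathbf p$ is the $m$-th basis vector of $\RR^M$, the flag $s$ is $1$ for the query and $0$ otherwise, and the query has $\xb_j=\mathbf 0$ for $j\ge m$. A ReLU feed-forward layer appends to each token the vectors
\[
\mathbf g_j=\big([\Wb\mathbf p]_j\one-R(\one-\xb_j)\big)^+=w_{jm}^+\xb_j,
\qquad
\yb=\sum_{j=1}^M\big(\xb_j-(1-p_j)\one\big)^+=\xb_m,
\]
where $R$ is any constant exceeding all weights met in training. We call $w_{jm}$ a \emph{gate}. One softmax head then uses queries $(\mathbf g_1,\dots,\mathbf g_M,\langle\mathbf b,\mathbf p\rangle)$, keys $(\xb_1,\dots,\xb_M,s)$ and values $\yb+s\ub$. Its output at the query token is
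\begin{equation}\label{eq:model}
\fb_m=\frac{\beta\ub+\sum_{i=1}^Nk_i\,\xb_{mi}}{\beta+\sum_{i=1}^Nk_i},\qquad
k_i=\exp\Big(-\sum_{j<m}w_{jm}^+z_{ij}\Big),
\end{equation}
where $z_{ij}=\ind[X_{ji}\ne X_{jq}]$ and $\beta=e^{b_m}$. The query token thus acts as a \emph{sink} of weight $\beta$. The construction of \citet{cao} suppresses this self-attention, which corresponds to $\beta=0$. A new sequence is generated by drawing $X_{mq}$ from $\fb_m$ for $m=1,\dots,M$ in turn.

The loss for variable $m$ is $L_m=\E\,\ell$, where $\ell$ is either the cross-entropy $-\log[\fb_m]_{X_{mq}}$ or the squared loss $\frac d2\|\fb_m-\xb_{mq}\|^2$. Statements apply to both losses unless one is named. Define
\begin{equation}\label{eq:const}
\kappa=\frac{\gamma}{2d^{2D+1}},\qquad \beta_0=\frac{4dN}{\gamma\kappa}=\frac{8Nd^{2D+2}}{\gamma^2}.
\end{equation}

\noindent\textbf{Training algorithm.} Initialize the gates $w_{jm}$, $j<m$, arbitrarily in $(0,1/M]$, and set $b_m=\log\beta_0$. Run $T$ steps of SGD on $\sum_mL_m$, with step size $\eta$ and $B$ fresh prompts per step. The first $T_1$ steps (Stage 1) update only $\Wb$. The remaining steps (Stage 2) update both $\Wb$ and $\mathbf b$. The derivative of the ReLU at zero is taken to be zero.

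\noindent\textbf{MLE and optimal smoothing.} Let $n$ be the number of context sequences that agree with the query on $\cP(m)$, and let $\mathbf n$ be the sum of their vectors $\xb_{mi}$. The MLE is $\mathbf n/n$. We also define
\begin{equation}\label{eq:bayes}
\fb_m^*=\frac{\beta_m^*\ub+\mathbf n}{\beta_m^*+n},\qquad \beta_m^*=\frac{\tau_m^2}{\sigma_m^2}\in[\gamma,1/\gamma].
\end{equation}
This is the credibility estimator of \citet{buhlmann}. If $\pi_m=\mathrm{Dirichlet}(\alpha,\dots,\alpha)$, then $\beta_m^*=d\alpha$ and $\fb_m^*$ is the posterior predictive distribution.

\section{Main theory}
Our main theorem views $L_m$ as a smooth function of $\wb=(w_{jm}^+)_{j<m}$.

\begin{theorem}\label{thm:sign}
Let $m\in[M]$ and $\beta\ge\beta_0$. At every $\wb\in[0,\infty)^{m-1}$, with $\nu=\sum_{j\notin\cP(m)}w_j$,
\[
\frac{\partial L_m}{\partial w_j}\le-\frac{\kappa\,e^{-2(w_j+\nu)}}{8\beta^2}\quad\text{if }j\in\cP(m),
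\qquad\quad
\frac{\partial L_m}{\partial w_j}\ge\frac{\gamma\kappa\,e^{-\nu}}{2\beta}\quad\text{if }j\notin\cP(m).
\]
\end{theorem}
Wherever the gates are, the negative gradient opens every correct gate and closes every incorrect one. Neither the threshold $\beta_0$ nor the bounds involve $M$. This leads to a finite-sample guarantee.

\begin{theorem}\label{thm:sgd}
There is an absolute constant $C$ with the following property. For $\epsilon,\delta\in(0,1/2)$, there are $\eta,T_1,T$, depending only on $N,d,D,\gamma,\epsilon$ and satisfying $\eta^{-1},T\le(\beta_0/\epsilon)^C$, such that if $B\ge(\beta_0/\epsilon)^C\log(M/\delta)$, then with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] After Stage 1, for all $j<m$,
\begin{equation}\label{eq:gates}
w_{jm}\ge\log(1/\epsilon)\ \text{ if } j\in\cP(m),\qquad w_{jm}\le0\ \text{ if } j\notin\cP(m).
\end{equation}
\item[(b)] Suppose that the loss is the squared loss, or that all priors are symmetric Dirichlet. After Stage 2, \eqref{eq:gates} holds and $|b_m-\log\beta_m^*|\le\epsilon$ for all $m$.
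\end{enumerate}
\end{theorem}
For fixed $N,d,D,\gamma$, the graph is therefore recovered exactly from $O(\log M)$ prompts, using $O(M^2\log M)$ arithmetic operations. The variation between tasks is important here. A single fixed network can encode a noisy parity of $D$ variables, which costs $M^{\Omega(D)}$ in the statistical query model \citep{blum}.

The trained model can be used at context lengths that it never saw.

\begin{corollary}\label{cor:gen}
On the event of Theorem~\ref{thm:sgd}, consider any context of any length $N'\ge1$.
\begin{enumerate}
\item[(a)] After Stage 1, set $\beta=0$. Then $\fb_m$ is within $N'\epsilon$ of the MLE in total variation whenever the MLE is defined.
\item[(b)] In case (b), the law $\widehat P$ of the sequence generated after Stage 2 is pointwise within a factor $e^{\pm\epsilon'}$ of the law generated by \eqref{eq:bayes}, where $\epsilon'=3dMN'\epsilon/\gamma$. For Dirichlet priors the latter is the Bayes posterior predictive law. Moreover, if the context is drawn from any fixed network $P$ on the same graph, then
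\[
\E\,\KL(P\,\|\,\widehat P)\le\frac{3Md^{D+2}}{\gamma(N'+1)}+\epsilon'.
\]
\end{enumerate}
\end{corollary}
Part (a) gives a trained model the guarantee that \citet{cao} proved for a constructed one. Making $\epsilon'$ small in part (b) costs a polynomial in $M$ and $N'$, and training with $N=1$ is enough.

Because Theorem~\ref{thm:sign} holds at every point, it also applies when some gates are unavailable.

\begin{corollary}\label{cor:causal}
Each of the following holds with probability at least $1-\delta$, using at most $\beta_0^{O(1)}\log(M/\delta)$ prompts, where $M$ counts the observed variables.
\begin{enumerate}
\item[(a)] Suppose that an arbitrary set of variables is never observed, and that $D$ bounds the in-degree of the full graph. After Stage 1 on the observed variables, the positive gates are exactly the edges of the full graph between observed variables.
\item[(b)] Suppose that all variables are observed in an unknown order, and that $\sigma_m^2$ does not depend on $m$. A curriculum of at most $M$ rounds of Stage 1, given in Section~\ref{app:causal}, recovers the directed graph.
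\end{enumerate}
\end{corollary}
In part (a), a non-parent that shares a hidden cause with $X_m$ can remain predictive given all observed parents. Its gate closes nevertheless, so training selects the direct causes.

The same selection occurs in an ordinary dense attention layer without gates. Fix $m$, and let $\xb_i$ stack $\xb_{1i},\dots,\xb_{m-1,i}$. Give token $i\in[N]\cup\{q\}$ the score $\langle\Kb\xb_i,\Qb\xb_q\rangle+\ind[i=q]\log\beta$, and keep the values as before. Let $\Hb_j$ be the orthogonal projection onto the vectors supported on block $j$ that sum to zero, and let $\Hb_0=\mathbf I-\sum_{j=1}^{m-1}\Hb_j$.

\begin{theorem}\label{thm:dense}
Suppose that the priors are invariant under permutations of $[d]$, and fix $\beta\ge\beta_0$. Run gradient flow on $L_m$ over all entries of $\Kb$ and $\Qb$, from $\Kb=\Qb=g_0\mathbf I$ for any $g_0>0$. Then $\Kb^\top\Qb=g_0^2\Hb_0+\sum_{j=1}^{m-1}w_j(t)\Hb_j$, where $w_j(t)$ increases to infinity for $j\in\cP(m)$ and decreases exponentially to zero for $j\notin\cP(m)$.
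\end{theorem}

We end with two converse results. The first shows that a sink weight of order $N$ is needed in Theorem~\ref{thm:sign}.

\begin{proposition}\label{prop:trap}
Let $d=2$ and $M=101$. Let $X_1,\dots,X_{100}$ be roots, all of them parents of $X_{101}$, and let every prior be uniform on $\{(0.9,0.1),(0.1,0.9)\}$. There are $c>0$ and $N_0$ such that for all $N\ge N_0$ and every fixed $\beta\in[0,cN]$, gradient flow on the squared loss $L_{101}$ from $\wb=\one/M$ keeps all gates below $\log2$ and the loss above $0.49$ forever.
\end{proposition}
In this example uniform guessing has loss $0.5$, while the true tables have loss $0.18$. The second result shows that, for fixed $N$, the number of prompts must be logarithmic in $M$ and exponential in $D$.

\begin{proposition}\label{prop:lower}
Let $D<M$, and let all variables have the same prior, with $\tau_m^2=\tau^2$. An algorithm that recovers every graph of in-degree at most $D$ with probability at least $1/2$ needs at least
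\[
\frac{\frac12\log\binom{M-1}{D}-\log2}{\binom{N+1}{2}(1-\tau^2)^D\log d}
\quad\text{prompts.}
\]
\end{proposition}

\section{Proof of the main theorems}\label{sec:proof}
This section derives Theorems~\ref{thm:sign} and~\ref{thm:sgd} from three lemmas. The lemmas and the remaining results are proved in the supplementary material.

Different variables have disjoint parameters, so we fix $m$ and drop it from the notation. Write $Y_i=X_{mi}$ and $\yb_i=\xb_{mi}$ for $i\in[N]\cup\{q\}$, and put
\[
Z=\beta+\sum_{i=1}^Nk_i,\qquad a_i=\frac{k_i}{Z},\qquad\lambda=\sum_{i=1}^Na_i,\qquad\text{so that}\quad \fb=\ub+\sum_{i=1}^Na_i(\yb_i-\ub).
\]
Let $\cF$ be generated by the first $m-1$ variables of all sequences. Write $i\sim l$ if sequences $i$ and $l$ agree on $\cP$. Given $\cF$, each label is uniform, the labels of different $\sim$-classes are independent, and
\begin{equation}\label{eq:cov}
\Sigma_{il}:=\E[\langle\yb_i-\ub,\yb_l-\ub\rangle\mid\cF]=\PP(Y_i=Y_l\mid\cF)-\frac1d=\sigma^2\ind[i\sim l]+\tau^2\ind[i=l].
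\end{equation}
Let $\Delta_i=\langle\nabla_{\fb}\ell,\yb_i-\fb\rangle$. This equals $1-\ind[Y_i=Y_q]/f_{Y_q}$ for the cross-entropy, and $d\langle\fb-\yb_q,\yb_i-\fb\rangle$ for the squared loss. Since $\partial\fb/\partial k_i=(\yb_i-\fb)/Z$ and $\sum_ia_i\ind[Y_i=Y_q]\le f_{Y_q}$, we have
\begin{equation}\label{eq:grad}
\frac{\partial\ell}{\partial w_j}=-\sum_iz_{ij}a_i\Delta_i,\qquad
\frac{\partial\ell}{\partial b}=-\sum_ia_i\Delta_i,\qquad
\sum_ia_i|\Delta_i|\le2d .
\end{equation}
The first lemma measures the effect of attending to one more example.

\begin{lemma}\label{lem:token}
Let $\psi_i=\E[\Delta_i\mid\cF]/d$, and suppose that $\lambda\le1/2$. Then $|\psi_i+\Sigma_{iq}|\le d\lambda$. If $i\not\sim q$, then also
$\psi_i\ge\sum_{l=1}^Na_l(\Sigma_{il}+\Sigma_{lq}-d\lambda)$.
\end{lemma}

The error terms in this lemma are small, but the main terms are present only when certain sequences agree on $\cP$. The attention weights tilt the law of the sequences by factors that can be exponential in $M$. The next lemma, which is the key step, shows that no such tilt makes agreement rare.

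Consider sequences $1$, $2$ and $q$. If $N=1$, sequence $2$ is an auxiliary draw from the same task. For $j<m$ define the event
\[
\cE_j=\big\{X_{j1}\ne X_{jq},\ \ X_{j2}\in\{X_{j1},X_{jq}\},\ \ X_{p1}=X_{p2}=X_{pq}\text{ for all }p\in\cP\setminus\{j\}\big\}.
\]

\begin{lemma}\label{lem:corr}
For every $\wb\in[0,\infty)^{m-1}$, every $j<m$ and every $F\in\{1,k_1,k_1k_2\}$,
\[
\E\big[F\,\ind[\cE_j]\big]\ge\kappa\,\E[Fz_{1j}].
\]
Moreover, $\PP(\cE_j)\ge\kappa$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Since $\beta\ge\beta_0$, we have $d\lambda\le dN/\beta\le\gamma\kappa/4\le1/4$ and $k_i/(2\beta)\le a_i\le k_i/\beta$. By \eqref{eq:grad} and exchangeability, $\partial L/\partial w_j=-dN\,\E[z_{1j}a_1\psi_1]$.

Let $j\notin\cP$. On $\cE_j$ we have $z_{1j}=1$, $\Sigma_{1q}\ge\gamma$ and $k_1\ge e^{-\nu}$. Lemmas~\ref{lem:token} and~\ref{lem:corr} give
\[
\frac{\partial L}{\partial w_j}
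\ge\frac{dN}{\beta}\Big(\frac\gamma2\E\big[k_1\ind[\cE_j]\big]-\frac{\gamma\kappa}4\E[k_1z_{1j}]\Big)
\ge\frac{dN\gamma}{4\beta}\E\big[k_1\ind[\cE_j]\big]\ge\frac{\gamma\kappa e^{-\nu}}{2\beta}.
\]

Let $j\in\cP$. Then $z_{1j}=1$ implies $1\not\sim q$, so by Lemma~\ref{lem:token},
\[
-\frac1{dN}\frac{\partial L}{\partial w_j}\ge\E\big[z_{1j}a_1^2(\Sigma_{11}-d\lambda)\big]+(N-1)\,\E\big[z_{1j}a_1a_2(\Sigma_{12}+\Sigma_{2q}-d\lambda)\big].
\]
On $\cE_j$, either $2\sim1$ or $2\sim q$. The second expectation is therefore at least
\[
\frac{\gamma}{4\beta^2}\Big(\E\big[k_1k_2\ind[\cE_j]\big]-\kappa\,\E[k_1k_2z_{1j}]\Big)\ge0 .
\]
In the first, $\Sigma_{11}-d\lambda\ge1/4$, and $k_1\ge e^{-w_j-\nu}$ on $\cE_j$. It is thus at least $\kappa e^{-2(w_j+\nu)}/(16\beta^2)$. The claim follows because $dN\ge2$.
\end{proof}

In Stage 2 the sink shrinks and Theorem~\ref{thm:sign} no longer applies. The third lemma covers this regime. Suppose that the non-parent gates are closed, and regard $L$ as a function of $((w_p)_{p\in\cP},b)$. Put
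\[
\rho=\max_{p\in\cP}e^{-w_p}\quad(\rho=0\text{ if }\cP=\emptyset),\qquad \cR=L-\E\,\ell(\fb^*),\qquad J=[\beta^*/4,\,2\beta_0].
\]

\begin{lemma}\label{lem:local}
Under the hypothesis of Theorem~\ref{thm:sgd}(b), there is $C_0\ge4d$, equal to an absolute power of $\beta_0$, such that $\|\nabla^2L\|\le C_0$ everywhere, and the following hold when $\rho\le1$ and $\beta\in J$.
\begin{enumerate}
\item[(i)] On every prompt, $|\partial\ell/\partial w_p|\le C_0e^{-w_p}$.
\item[(ii)] $\rho^2+(\beta-\beta^*)^2\le C_0\cR$.
\item[(iii)] If $\rho\le1/C_0$, then $\cR\le C_0\|\nabla L\|$. If in addition $|\beta-\beta^*|\ge\beta^*/2$, then $\mathrm{sign}(\beta-\beta^*)\,\partial L/\partial b\ge1/C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Set $\eta=1/C_0$ and
\[
\Lambda=\max\{1/\epsilon,\,5C_0^6\},\qquad
g=\min\Big\{\frac{\gamma\kappa}{2e\beta_0},\frac{\kappa}{8e^4\Lambda^2\beta_0^2}\Big\},\qquad
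c=\frac1{4C_0^3},\qquad r=\frac{\gamma^2\epsilon^2}{32C_0^3}.
\]
Take $T_1=\lceil2\log\Lambda/(\eta g)\rceil$, $T=T_1+\lceil1/(cr)\rceil$ and $\zeta=\min\{g/2,\ 1/(2C_0),\ r\sqrt{c/(D+1)}\}$. Both $T$ and $1/\zeta$ are bounded by absolute powers of $\beta_0/\epsilon$.

By \eqref{eq:grad}, each per-prompt partial derivative lies in $[-2d,2d]$. Hence one step moves each parameter by at most $1/2$. There are at most $M^2$ parameters. If $B\ge8d^2\zeta^{-2}\log(2M^2T/\delta)$, Hoeffding's inequality, applied conditionally on the past, shows that with probability at least $1-\delta$ every coordinate of every minibatch gradient is within $\zeta$ of its population value. We work on this event.

\emph{Stage 1.} Initially $\nu\le1$. While $\nu\le1$, Theorem~\ref{thm:sign} shows that each positive non-parent gate decreases by at least $\eta g/2$ per step. A nonpositive gate has zero gradient and never moves again. Thus $\nu\le1$ persists, and all non-parent gates are closed by step $T_1$. Likewise, a parent gate in $(0,1+\log\Lambda]$ increases by at least $\eta g/2$, and a larger one cannot fall below $\log\Lambda$ in one step. All parent gates are therefore at least $\log\Lambda$ at step $T_1$. This proves (a).

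\emph{Stage 2.} Count steps $t$ from the start of this stage. We show by induction that
\begin{equation}\label{eq:induct}
\beta_t\in J,\qquad\rho_t\le1/C_0,\qquad\cR_t\le\max\{2r,\,1/(ct)\}.
\end{equation}
This holds at $t=0$, where the last bound is vacuous. Suppose that it holds at $t$. All parent gates exceed $\log 8$, so they remain positive during the next step.

If $\beta_t\in[\beta^*/2,\beta_0]$, the step changes it by a factor smaller than $2$. Otherwise Lemma~\ref{lem:local}(iii) shows that the step also moves it in the direction of $\beta^*$. In both cases $\beta_{t+1}\in J$.

The Hessian bound and Lemma~\ref{lem:local}(iii) give
\[
\cR_{t+1}\le\cR_t-\frac\eta2\|\nabla L\|^2+\frac\eta2(D+1)\zeta^2\le\cR_t-2c\cR_t^2+cr^2 .
\]
If $\cR_t<r$, then $\cR_{t+1}\le2r$. Otherwise $0\le\cR_{t+1}\le\cR_t-c\cR_t^2$, so $1/\cR_{t+1}\ge1/\cR_t+c$. This gives the third bound in \eqref{eq:induct} at $t+1$.

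By Lemma~\ref{lem:local}(i) and $e^{-x}\ge1-x$, each step lowers $e^{w_p}$ by at most $\eta C_0=1$. So if $t+1\le4C_0^6$, then $1/\rho_{t+1}\ge\Lambda-4C_0^6\ge C_0$. If $t+1>4C_0^6$, then $\cR_{t+1}\le C_0^{-3}$, and Lemma~\ref{lem:local}(ii) gives $\rho_{t+1}\le1/C_0$. This completes the induction.

At the last step $\cR\le2r$, so both $\rho$ and $|\beta-\beta^*|$ are at most $\gamma\epsilon/4$ by Lemma~\ref{lem:local}(ii). Since $\beta,\beta^*\ge\gamma/4$, we get $|b-\log\beta^*|\le\epsilon$. This proves (b).
\end{proof}

\section{Conclusion}
For tasks that share a graph and have independent random tables, next-token training with an attention sink writes the graph into the weights and leaves the tables to be estimated in context. The underlying fact is global: the gradient has the correct sign in every coordinate at every point. A single head and a single in-context example suffice.

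Our analysis has several limits. The value map is fixed, and the sink is frozen during Stage 1. The result for dense key and query matrices concerns the population gradient flow. The exponent in Theorem~\ref{thm:sgd} is not optimized. It would be interesting to know whether deep transformers form a sufficiently heavy sink by themselves, and which kinds of dependence between rows preserve the sign pattern.

\begin{thebibliography}{99}
\bibitem[Aitchison and Aitken(1976)]{aitchison} Aitchison, J. and Aitken, C. G. G. (1976). Multivariate binary discrimination by the kernel method. \emph{Biometrika} 63.
\bibitem[Blum et al.(1994)]{blum} Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}.
\bibitem[B\"uhlmann(1967)]{buhlmann} B\"uhlmann, H. (1967). Experience rating and credibility. \emph{ASTIN Bulletin} 4.
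\bibitem[Cao et al.(2025)]{cao} Cao, Y., He, Y., Wu, D., Chen, H.-Y., Fan, J. and Liu, H. (2025). Transformers simulate MLE for sequence generation in Bayesian networks. arXiv:2501.02547.
\bibitem[Chen et al.(2024)]{chen} Chen, S., Sheen, H., Wang, T. and Yang, Z. (2024). Unveiling induction heads: Provable training dynamics and feature learning in transformers. \emph{NeurIPS}.
\bibitem[Chen et al.(2019)]{drton} Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. \emph{Biometrika} 106.
\bibitem[Cheng et al.(2025)]{cheng} Cheng, Y., Huang, Y., Xiong, Z., Liang, Y. and Tan, V. Y. F. (2025). Transformers provably learn directed acyclic graphs via kernel-guided mutual information. arXiv:2510.25542.
\bibitem[D'Angelo et al.(2026)]{dangelo} D'Angelo, F., Yuksel, O. K., Narashiman, S. S. and Flammarion, N. (2026). Induction heads interpolate n-grams. arXiv:2607.02800.
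\bibitem[Ginibre(1970)]{ginibre} Ginibre, J. (1970). General formulation of Griffiths' inequalities. \emph{Communications in Mathematical Physics} 16.
\bibitem[Guo et al.(2022)]{guo} Guo, S., T\'oth, V., Sch\"olkopf, B. and Husz\'ar, F. (2022). Causal de Finetti: On the identification of invariant causal structure in exchangeable data. arXiv:2203.15756.
\bibitem[Heckerman et al.(1995)]{heckerman} Heckerman, D., Geiger, D. and Chickering, D. M. (1995). Learning Bayesian networks: The combination of knowledge and statistical data. \emph{Machine Learning} 20.
\bibitem[Jordan et al.(2021)]{jordan} Jordan, M. I., Liu, K. and Ruan, F. (2021). On the self-penalization phenomenon in feature selection. arXiv:2110.05852.
\bibitem[Nichani et al.(2024)]{nichani} Nichani, E., Damian, A. and Lee, J. D. (2024). How transformers learn causal structure with gradient descent. arXiv:2402.14735.
\bibitem[Rajaraman et al.(2024)]{rajaraman} Rajaraman, N., Bondaschi, M., Ramchandran, K., Gastpar, M. and Makkuva, A. V. (2024). Transformers on Markov data: Constant depth suffices. arXiv:2407.17686.
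\bibitem[Ran-Milo(2026)]{ranmilo} Ran-Milo, Y. (2026). Attention sinks are provably necessary in softmax transformers: Evidence from trigger-conditional tasks. arXiv:2603.11487.
\bibitem[Vaswani et al.(2017)]{vaswani} Vaswani, A. et al. (2017). Attention is all you need. \emph{NeurIPS}.
\bibitem[Xiao et al.(2024)]{xiao} Xiao, G., Tian, Y., Chen, B., Han, S. and Lewis, M. (2024). Efficient streaming language models with attention sinks. \emph{ICLR}.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}
We keep the notation of Section~\ref{sec:proof}.

\subsection{Proof of Lemma~\ref{lem:token}}
For the squared loss, let $\vb=\fb-\ub=\sum_la_l(\yb_l-\ub)$, so that $\|\vb\|\le\lambda$. Expanding $\Delta_i/d=\langle\vb-(\yb_q-\ub),(\yb_i-\ub)-\vb\rangle$ and using \eqref{eq:cov} gives
\[
\psi_i=-\Sigma_{iq}+\sum_la_l(\Sigma_{il}+\Sigma_{lq})-\E[\|\vb\|^2\mid\cF].
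\]
The sum lies in $[0,2\lambda]$ and the last expectation lies in $[0,\lambda^2]$. Both claims follow.

For the cross-entropy, let $\xi_l=d\,\ind[Y_l=Y_q]-1$ and $\Xi=\sum_la_l\xi_l\in[-\lambda,(d-1)\lambda]$. Then $df_{Y_q}=1+\Xi$, and
\[
\Delta_i=-\xi_i+(1+\xi_i)\frac{\Xi}{1+\Xi}=-\xi_i+(1+\xi_i)\,\Xi-(1+\xi_i)\frac{\Xi^2}{1+\Xi}.
\]
Since $\lambda\le1/2$, we have $|\Xi/(1+\Xi)|\le d\lambda$. Also $0\le1+\xi_i\le d$ and $\E[\xi_i\mid\cF]=d\,\Sigma_{iq}$. The first expression for $\Delta_i$ now gives the first claim.

Suppose that $i\not\sim q$. Then $\E[\xi_i\mid\cF]=0$, so $(1+\xi_i)\Xi^2/(1+\Xi)$ has conditional mean at most $d^2\lambda^2$. If $l\sim q$, then $Y_i$ is conditionally uniform and independent of $(Y_l,Y_q)$. If $l\not\sim q$, then $Y_q$ is conditionally uniform and independent of $(Y_i,Y_l)$. In both cases,
\[
\E[(1+\xi_i)\xi_l\mid\cF]=d^2\,\PP(Y_i=Y_l=Y_q\mid\cF)-1=d(\Sigma_{il}+\Sigma_{lq}).
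\]
The second expression for $\Delta_i$ gives the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:corr}}
\textbf{Step 1: equality patterns form a Bayesian network.}
Order the five partitions of $\{1,2,q\}$ so that coarser is larger. Write $\top$ for the partition with one block and $\bot$ for the partition into singletons. Let $S_i$ be the partition given by equality among $X_{i1},X_{i2},X_{iq}$. Let $U_i$ be the common refinement of the $S_p$ with $p\in\cP(i)$, and let $U_i=\top$ for a root. Thus $U_i$ records which sequences use the same row at variable $i$.

The rows of variable $i$ are i.i.d.\ and independent of all earlier variables. Hence the law of $S_i$ given the earlier variables depends only on $U_i$. Denote it by $\Phi_i(U_i,\cdot)$. The joint law of $S=(S_1,\dots,S_{m-1})$ is then $\prod_i\Phi_i(U_i,S_i)$.

For a partition $s$ let $I_s(s')=\ind[s'\ge s]$. For a pair $\{a,b\}\subset\{1,2,q\}$, write $I_{ab}$ for the function $I_s$ with $s$ the two-block partition joining $a$ and $b$. Write each row as $\ub$ plus a centered vector and expand. Terms in which a centered row appears exactly once have mean zero, so
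\begin{equation}\label{eq:cumulant}
\begin{aligned}
\E[I_{ab}(S_i)\mid U_i]&=\frac1d+\sigma_i^2I_{ab}(U_i),\\
\E[I_\top(S_i)\mid U_i]&=\frac1{d^2}+\frac{\sigma_i^2}d\sum_{\{a,b\}}I_{ab}(U_i)+\chi_iI_\top(U_i).
\end{aligned}
\end{equation}
All coefficients are nonnegative by Assumption~\ref{as}.

\textbf{Step 2: lower bounds on transitions.}
We claim that for every $U$ and every two-block partition $s=\{a,b\}\{c\}$,
\begin{equation}\label{eq:energy}
\Phi_i(U,\top)\ge d^{-2},\qquad\Phi_i(U,s)\ge\tau_i^2/d\ge\gamma/d .
\end{equation}
The first bound follows from \eqref{eq:cumulant}. For the second there are three cases. If $c$ is a singleton of $U$, then $X_{ic}$ is uniform and independent of the other two values, so $\Phi_i(U,s)\ge d^{-1}(1-1/d)\ge\tau_i^2/d$. If $c$ shares its row with exactly one of $a,b$, then the remaining value is uniform and independent, so $\Phi_i(U,s)=\tau_i^2/d$. If $U=\top$, then
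\[
\Phi_i(U,s)=\E\sum_x\theta_x\cdot\theta_x(1-\theta_x)\ge\frac1d\,\E\sum_x\theta_x(1-\theta_x)=\frac{\tau_i^2}d
\]
by Chebyshev's sum inequality. It applies because, for $x\ne x'$, the difference $\theta_x(1-\theta_x)-\theta_{x'}(1-\theta_{x'})$ equals $\theta_x-\theta_{x'}$ times the nonnegative number $1-\theta_x-\theta_{x'}$.

The event $\cE_j$ requires $S_j$ to be one of the two two-block partitions that separate $1$ from $q$, and at most $D$ other coordinates to equal $\top$. So \eqref{eq:energy} gives $\PP(\cE_j)\ge\gamma d^{-2D-1}\ge\kappa$.

\textbf{Step 3: forcing agreement increases the weights.}
Let $\cC$ be the set of nonnegative linear combinations of products $\prod_iI_{s_i}(S_i)$. It contains the nonnegative constants, since $I_\bot=1$. It is closed under multiplication, since $I_sI_{s'}=I_{s\vee s'}$, and under fixing a coordinate. Its members are nonnegative and nondecreasing in every coordinate. It contains
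\[
k_1=\prod_{i<m}\big(e^{-w_i}+(1-e^{-w_i})I_{1q}(S_i)\big),
\]
and likewise $k_2$. Hence $F\in\cC$.

For a set $A\subseteq[m-1]$ and an assignment $s_A$, define the mean of $F$ under the intervention $S_A=s_A$ by
\[
\langle F\rangle_{S_A=s_A}=\sum_{S:\,S_A=s_A}F(S)\prod_{i\notin A}\Phi_i(U_i,S_i).
\]
We claim that for every $i\notin A$,
\begin{equation}\label{eq:mono}
\langle F\rangle_{S_A=s_A,\,S_i=s}\ \text{ is nondecreasing in }s,\qquad\text{and}\qquad
\langle F\rangle_{S_A=s_A}\le\langle F\rangle_{S_A=s_A,\,S_i=\top}.
\end{equation}
To see this, sum out the coordinates $l>i$ outside $A$ in decreasing order. By \eqref{eq:cumulant}, summing out $S_l$ replaces each factor $I_s(S_l)$ by a nonnegative combination of the functions $I_{s'}(U_l)=\prod_{p\in\cP(l)}I_{s'}(S_p)$. The result is therefore a function $F'(S_1,\dots,S_i)$ in $\cC$. In particular $F'$ is nondecreasing in $S_i$, and its average over $S_i$ is at most its value at $\top$. Summing over the earlier coordinates proves \eqref{eq:mono}.

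\textbf{Step 4: conclusion.}
Let $s$ be a two-block partition that separates $1$ from $q$, and let $A=\cP\setminus\{j\}$. Write $S_A=\top$ if $S_p=\top$ for all $p\in A$. Using in turn $\Phi_j\le1$, \eqref{eq:mono} and \eqref{eq:energy},
\[
\E\big[F\,\ind[S_j=s]\big]\le\langle F\rangle_{S_j=s}\le\langle F\rangle_{S_j=s,\,S_A=\top}\le\frac{d^{2D+1}}\gamma\,\E\big[F\,\ind[S_j=s,\,S_A=\top]\big].
\]
The only other partition with $z_{1j}=1$ is $\bot$, and $\E[F\,\ind[S_j=\bot]]\le\langle F\rangle_{S_j=\bot}\le\langle F\rangle_{S_j=s}$ by \eqref{eq:mono}. Adding the three bounds gives
\[
\E[Fz_{1j}]\le\frac{2d^{2D+1}}\gamma\,\E\big[F\,\ind[\cE_j]\big]=\frac1\kappa\,\E\big[F\,\ind[\cE_j]\big].
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:local}}
Write $x\lesssim y$ if $x\le\beta_0^Cy$ for an absolute constant $C$. For $\rho\le 1$ and $\beta\in J$, each of $N$, $d$, $D$, $1/\gamma$, $1/\kappa$, $Z$, $1/\beta$ and $1/\min_af_a$ is $\lesssim1$. The same holds for $Z^*=\beta^*+n$ and $1/Z^*$. Every claim of the lemma becomes weaker as $C_0$ grows, so we may prove them separately.

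\textbf{Hessian and (i).}
The output is a softmax average with scores $b$ and $-\sum_pw_pz_{ip}$. These are linear in the parameters, with coefficient vectors of norm at most $\sqrt D$. The first and second derivatives of $\fb$ along a unit direction are therefore $O(\sqrt D)$ and $O(D)$, and the squared loss has Hessian $O(dD)$. The cross-entropy is a difference of two log-sum-exp functions of these scores. Its Hessian is a difference of two covariance matrices, each of norm at most $D$. Claim (i) follows from \eqref{eq:grad}, because $z_{ip}a_i\le e^{-w_p}/\beta$ and $|\Delta_i|\lesssim1$.

\textbf{The excess loss.}
Let $a_i^*=\ind[i\sim q]/Z^*$, so that $\fb-\fb^*=\sum_i(a_i-a_i^*)(\yb_i-\ub)$. For $i\in[N]$, \eqref{eq:cov} gives
\[
\E[\langle\fb^*-\yb_q,\yb_i-\ub\rangle\mid\cF]=\ind[i\sim q]\Big(\frac{n\sigma^2+\tau^2}{n+\beta^*}-\sigma^2\Big)=0 .
\]
So for the squared loss, $\cR=\E\,G(\fb)$ with $G(\fb)=\frac d2\|\fb-\fb^*\|^2$. Under a Dirichlet prior, $\fb^*$ is the law of $Y_q$ given $\cF$ and $Y_1,\dots,Y_N$. So for the cross-entropy, $\cR=\E\,G(\fb)$ with $G(\fb)=\KL(\fb^*\|\fb)$.

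In both cases $G$ is convex, $G(\fb^*)=0$, and $G(\fb)\ge\frac12\|\fb-\fb^*\|^2$, using Pinsker's inequality in the second case. If the entries of $\vb$ sum to zero, then $\langle\nabla G(\fb),\vb\rangle$ equals $d\langle\fb-\fb^*,\vb\rangle$ or $\sum_a(f_a-f_a^*)v_a/f_a$, respectively. Thus
\begin{equation}\label{eq:G}
|\langle\nabla G(\fb),\vb\rangle|\lesssim\|\fb-\fb^*\|\,\|\vb\| .
\end{equation}

\textbf{Proof of (ii).}
The matrix $(\Sigma_{il})$ dominates $\tau^2\mathbf I$, so $2\cR\ge\E\|\fb-\fb^*\|^2\ge\gamma\,\E(a_1-a_1^*)^2$. For $p\in\cP$, the event $\cE_p$ has probability at least $\kappa$, and on it $a_1-a_1^*=e^{-w_p}/Z$. Hence $\rho^2\lesssim\cR$. The event $1\sim q$ has probability at least $d^{-D}$, and on it $|a_1-a_1^*|=|Z-Z^*|/(ZZ^*)$. Since $Z-Z^*$ differs from $\beta-\beta^*$ by at most $N\rho$, we obtain $(\beta-\beta^*)^2\lesssim\cR+\rho^2\lesssim\cR$.

\textbf{Proof of (iii).}
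Consider the directional derivative $V=-\sum_{p\in\cP}\partial/\partial w_p+(1-\beta^*/\beta)\,\partial/\partial b$. Its direction has norm at most $\sqrt{D+9}$. Let $h_i=\sum_{p\in\cP}z_{ip}$. Then $Vk_i=h_ik_i$ and $V\beta=\beta-\beta^*$, so
\[
Z\cdot V\fb=\sum_{i\not\sim q}h_ik_i(\yb_i-\fb)+(\beta-\beta^*)(\ub-\fb).
\]
We have $\sum_ik_i(\yb_i-\fb)+\beta(\ub-\fb)=\mathbf 0$ and $\sum_{i\sim q}(\yb_i-\fb)+\beta^*(\ub-\fb)=Z^*(\fb^*-\fb)$, where the sums run over the context. Since $k_i=1$ for $i\sim q$, it follows that
\[
V\fb=\frac{Z^*}Z(\fb-\fb^*)+\vb,\qquad\vb=\frac1Z\sum_{i:\,h_i\ge2}(h_i-1)k_i(\yb_i-\fb),\qquad\|\vb\|\lesssim\rho^2 .
\]
By convexity, $\langle\nabla G(\fb),\fb-\fb^*\rangle\ge G(\fb)$, so the first term contributes $\gtrsim\cR$ to $VL$. By \eqref{eq:G} and (ii), the contribution of $\vb$ has absolute value $\lesssim\rho^2\sqrt{\cR}\lesssim\rho\cR$. If $\rho$ is below a suitable negative power of $\beta_0$, we conclude that $VL\gtrsim\cR$. This gives $\cR\lesssim\|\nabla L\|$.

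If also $|\beta-\beta^*|\ge\beta^*/2$, then $VL\gtrsim1$ by (ii). The gate derivatives contribute $\lesssim\rho$ to $VL$ by (i). After lowering the threshold on $\rho$, we get $(1-\beta^*/\beta)\,\partial L/\partial b\gtrsim1$. The last claim follows because $|1-\beta^*/\beta|\le3$. \qed

\subsection{Proof of Corollary~\ref{cor:gen}}
By \eqref{eq:gates}, $k_i=1$ if $i\sim q$, and $k_i\le\epsilon$ otherwise. When $\beta=0$ and $n\ge1$, the output is a mixture of the MLE and another distribution, and the latter has weight at most $N'\epsilon$. This proves (a).

In case (b), each entry of the numerator of \eqref{eq:model} is between $e^{-\epsilon}$ and $e^\epsilon+dN'\epsilon/\gamma$ times the corresponding entry in \eqref{eq:bayes}. The same holds for the denominator. Hence $|\log(f_a/f_a^*)|\le3dN'\epsilon/\gamma$, and multiplying over $m$ proves the first claim. Under Dirichlet priors the rows remain independent given the context, so the posterior predictive law is the product of the conditionals \eqref{eq:bayes}.

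It remains to bound the expected divergence of that product from $P$. Consider a fixed row $\btheta$ that is used $n$ times in the context, with counts $n_a$, and let $\alpha=\beta^*/d$. We have
\[
\frac1{n_a+\alpha}\le\frac1{n_a+1}+\frac{2/\alpha}{(n_a+1)(n_a+2)}.
\]
For binomial $n_a$ and $\theta_a>0$, we have $\E\frac1{n_a+1}\le\frac1{(n+1)\theta_a}$ and $\E\frac1{(n_a+1)(n_a+2)}\le\frac1{(n+1)(n+2)\theta_a^2}$. Therefore
\[
\E\,\KL(\btheta\|\fb^*)\le\E\sum_a\frac{\theta_a^2}{f_a^*}-1\le\frac{\beta^*}{n+1}+\frac{2d^2(n+\beta^*)}{\beta^*(n+1)(n+2)}\le\frac{3d^2}{\gamma(n+1)}.
\]
If the parent values of this row have probability $\mu$ under $P$, then $\mu\,\E\frac1{n+1}\le\frac1{N'+1}$. There are at most $Md^D$ rows, and the chain rule for $\KL$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:causal}}\label{app:causal}
Suppose that variable $m$ is trained with gates only on a set $O$ of its non-descendants. There is a topological order of the full graph in which $O$ precedes $m$. Omitting a variable amounts to holding its gate at zero, and Theorem~\ref{thm:sign} applies at such points. The analysis of Stage 1 treats the gates one at a time, using only $\nu\le1$. It therefore shows that the positive gates at the end are exactly $\cP(m)\cap O$. Taking $O$ to be the observed predecessors of $m$, and $\epsilon=1/4$, proves (a).

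For (b), we reveal the variables in layers, in the spirit of the top-down ordering of \citet{drton}. Start with $O=\emptyset$. In each round, train every $m\notin O$ with gates on $O$, and let $\widehat\cP(m)$ be its set of positive gates. Estimate by empirical frequencies the quantity
\[
A_m=\PP\big(X_{m1}=X_{mq}\ \big|\ X_{p1}=X_{pq}\text{ for all }p\in\widehat\cP(m)\big).
\]
Add to $O$ every $m$ whose estimate is within $\gamma^2/2$ of the largest.

Suppose that $O$ contains the parents of all its members. Then it contains no descendant of any variable outside $O$, so $\widehat\cP(m)=\cP(m)\cap O$. If $\cP(m)\subseteq O$, then $A_m=1/d+\sigma^2$, and at least one remaining variable is of this kind. Otherwise choose $p\in\cP(m)\setminus O$. The conditioning event involves only non-descendants of $p$, so the two sequences disagree at $p$ with conditional probability at least $\tau_p^2$. By \eqref{eq:cov}, $A_m\le1/d+\sigma^2(1-\tau_p^2)\le1/d+\sigma^2-\gamma^2$.

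The conditioning event has probability at least $d^{-D}$. By Hoeffding's inequality, $O(d^{2D}\gamma^{-4}\log(M/\delta))$ prompts estimate each $A_m$ to within $\gamma^2/5$, with failure probability $\delta/(2M^2)$. The round then adds exactly the variables with $\cP(m)\subseteq O$, and identifies their parent sets. The correct sequence of sets $O$ is determined by the graph. We may therefore reuse the same prompts in every round and take a union bound over at most $M$ rounds. \qed

\subsection{Proof of Theorem~\ref{thm:dense}}
Consider a point $\Kb=\Qb=g_0\Hb_0+\sum_{j\ge1}g_j\Hb_j$. Since $\Hb_0(\xb_i-\xb_q)=\mathbf 0$ and $(\xb_i-\xb_q)^\top\Hb_j\xb_q=-z_{ij}$, the output is \eqref{eq:model} with $w_j=g_j^2$. The gradient of the loss with respect to $\Kb^\top\Qb$ is
\[
\bGamma=\E\sum_ia_i\Delta_i(\xb_i-\xb_q)\xb_q^\top .
\]
Permuting the symbols of one variable $j<m$ preserves the law of the prompt, because the rows are i.i.d.\ within each table and the priors are symmetric. It also preserves $a_i$ and $\Delta_i$. Hence the off-diagonal blocks of $\bGamma$ have constant columns, and the diagonal blocks commute with all permutation matrices. Every block has zero column sums. So the off-diagonal blocks vanish, and block $j$ contributes a multiple of $\Hb_j$. By \eqref{eq:grad} its trace is $\partial L/\partial w_j$. Thus $\bGamma=(d-1)^{-1}\sum_j(\partial L/\partial w_j)\Hb_j$.

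The flow $\dot\Kb=-\Qb\bGamma^\top$, $\dot\Qb=-\Kb\bGamma$ therefore preserves this form, and
\[
\dot w_j=-\frac{2w_j}{d-1}\,\frac{\partial L}{\partial w_j}.
\]
The solution exists for all time and stays positive, since $|\partial L/\partial w_j|\le2d$. By Theorem~\ref{thm:sign}, the non-parent weights decrease. Their partial derivatives thus stay above $\gamma\kappa e^{-\nu(0)}/(2\beta)$, which gives exponential decay. The parent weights increase. If one stayed bounded, Theorem~\ref{thm:sign} would bound its speed away from zero, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:trap}}
Here $\sigma^2=0.32$ and $\tau^2=0.18$. By symmetry, the flow stays on the line $\wb=\omega\one$. Let $N\to\infty$ with $\beta/N\to0$. By the law of large numbers, the attention paid to the parent configurations converges to a product distribution. If the query's symbol at a root has probability $\theta$, then the corresponding factor gives that symbol the mass
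\[
A=\frac{\theta}{\theta+(1-\theta)e^{-\omega}}.
\]
Independently across roots, $\theta=0.9$ with probability $0.9$, and $\theta=0.1$ otherwise. Put $\mu_1=\E A$ and $\mu_2=\E[A^2+(1-A)^2]$. The rows of the last variable are independent, so bounded convergence gives
\[
L(\omega\one)\longrightarrow L_\infty(\omega)=\tau^2+\sigma^2\big(1-2\mu_1^{100}+\mu_2^{100}\big).
\]
The convergence is uniform on $[0,\log2]$, because \eqref{eq:grad} bounds the derivatives uniformly in $N$ and $\beta$. Note that $L_\infty-1/2$ has the sign of $(\mu_2/\mu_1)^{100}-2$.

At $\omega=0$ we have $\mu_1=\mu_2=0.82$. Since $dA/d\omega=A(1-A)$, the function $\mu_1$ is increasing and $d\mu_2/d\omega\le1/2$. So at $\omega=1/101$, we have $\mu_2/\mu_1\le0.825/0.82<1.0061$, and hence $L_\infty<1/2$. At $\omega=\log2$, the two values of $A$ are $18/19$ and $2/11$. Then $\mu_1=182/209$ and $\mu_2=38461/43681$, so $\mu_2/\mu_1>1.01$ and $L_\infty>1/2$.

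For large $N$ and small $\beta/N$, the loss at $\omega=\log2$ therefore exceeds the initial loss, and the flow never reaches that point. On $[0,\log2]$ we have $L_\infty\ge1/2-(182/209)^{100}>0.499$, which gives the bound on the loss. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
Let the first $M-1$ variables be roots, and let $\cP(M)$ be a uniformly random set of $D$ of them. Compare the law of one prompt with the reference law in which the $N+1$ values of $X_M$ are independent and uniform. The reference law does not depend on $\cP(M)$.

Given the roots, suppose that the $N+1$ sequences show $K$ distinct parent configurations. Choosing one sequence for each gives $K$ independent uniform values of $X_M$. So the labels have entropy at least $K\log d$, and their divergence from the reference law is at most $(N+1-K)\log d$. The number $N+1-K$ is at most the number of pairs of sequences that agree on $\cP(M)$, and each pair does so with probability $(1-\tau^2)^D$.

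The mutual information between $\cP(M)$ and $n$ independent prompts is therefore at most $n\binom{N+1}2(1-\tau^2)^D\log d$. By Fano's inequality, success with probability $1/2$ requires it to be at least $\frac12\log\binom{M-1}D-\log2$. \qed

\end{document}
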